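# Faster Anytime Guarantees for Every Discriminant Measure with a Fixed Number of Numerical Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anytime subgroup discovery algorithm should report how far its best pattern can be from the optimum. Belfodil, Belfodil and Kaytoue gave such a bound for interval patterns and all discriminant quality measures. We show that, on $p$ attributes, their algorithm may have to mine $\Omega(\varepsilon^{-2p})$ patterns before the bound drops to $\varepsilon$, and we give a faster deterministic algorithm. For $n$ objects, fixed $p\ge2$ and fixed $\delta>0$, it has three properties: (i) in time $O(n\log n+\varepsilon^{-(p+3/4+\delta)})$ it approximates the whole ROC front within $\varepsilon$, which certifies an error $O(\varepsilon)$ for every Lipschitz discriminant measure, convex or not; (ii) it reaches the exact optimum of every discriminant measure in time $O(n^{p+3/4+\delta})$; (iii) with fast rectangular matrix multiplication, $3/4$ can be replaced by a number that tends to $1/2$ as $p$ grows. The best exponent that we can derive from earlier work for this class of measures is $2p-1$.

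**Keywords:** Subgroup discovery, Anytime algorithms, ROC front, Interval patterns

## 1 Introduction

We consider the search for an axis-parallel box, or *interval pattern*, that best separates the positive objects of a numerical dataset from the negative ones. Belfodil, Belfodil and Kaytoue [5] proposed the anytime algorithm `RefineAndMine` for this task. Their main theorem bounds the gap between the best quality found and the optimum. It holds for every *discriminant* measure, that is, every measure that rewards true positives and penalizes false positives. It gives no rate at which the gap closes.

Running times have been studied in computational geometry. With $n$ objects and $p$ attributes, a linear measure can be maximized in time $O(n^p)$ [4,7]. In the plane, Matheny and Phillips [13] reach additive error $\varepsilon$ in time $O(n+\varepsilon^{-5/2})$ for a class of convex statistics. Such methods do not cover discriminant measures like $\min(tpr,1-fpr)$, whose optimum may lie strictly inside the ROC convex hull. For general Lipschitz measures, the bound of [13, Theorem 6] is $O(n+\varepsilon^{-2p})$, with randomization. A little more follows from Chan and Har-Peled [8], who find in time $O(n^2\log n)$ a planar rectangle with a prescribed number of points and the fewest negatives. Trying every number and enumerating the other $2p-4$ bounds gives the exact ROC front in time $O(n^{2p-1}\log n)$. Running this on a small $\varepsilon$-approximation of the data [16] gives the exponent $2p-1$ in $1/\varepsilon$. We know of no smaller exponent for all discriminant measures.

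We propose the algorithm `SplitAndThin`. For fixed $p\geq2$, it lowers the exponent to $p+3/4+\delta$ for any fixed $\delta>0$, and further for large $p$. It is deterministic and interruptible, and one run gives a certificate for all discriminant measures. The bound of [5] pays for every object near the boundary of a pattern. We pay only for objects that are undecided with respect to both its upper corner and its lower corner. Corners can then be grouped in blocks of width $\sqrt\varepsilon$ instead of $\varepsilon$, and the two corners can be optimized separately.

Several ingredients come from earlier work. The splitting rule adapts the partition of Overmars and Yap [15]. Compressed summaries are passed down a recursion in [4,7,8]. Approximate Pareto sums are related to monotone convolution in [10], and subtracting reference values to make matrix entries small appears in [6]. What we add is a recursion that produces the partial fronts of both corners for all cells in time close to their total size. We also add a normalization that lets many cells share one matrix product.

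Sec. 2 fixes the notation and Sec. 3 describes the algorithm. Sec. 4 states its guarantees, Sec. 5 compares them with earlier ones, and Sec. 6 discusses their limits. All proofs are in Appendix A.

## 2 Preliminaries

**Input.** The dataset is a set $\mathcal G$ of $n$ objects, split into nonempty classes $\mathcal G^+$ and $\mathcal G^-$, with attributes $m_1,\dots,m_p:\mathcal G\to\mathbb R$. Ties are allowed and $p\ge2$ is fixed. We use a RAM with $O(\log n)$-bit words, in which attribute values are only compared.

**Patterns and measures.** A pattern $d$ is a product of $p$ intervals, possibly empty. Its extent $ext(d)$ is the set of objects it contains. Its ROC point $roc(d)=(tpr(d),fpr(d))$ consists of the fractions of $\mathcal G^+$ and $\mathcal G^-$ in $ext(d)$.

An *objective* measure has the form $\phi(d)=\phi^*(roc(d))$ with $\phi^*:[0,1]^2\to\mathbb R$. It is *discriminant* if $\phi^*$ is nondecreasing in the first argument and nonincreasing in the second. It is *$K$-Lipschitz* if $|\phi^*(y)-\phi^*(y')|\le K\|y-y'\|_1$. Following [5], the error of a pattern set $\mathcal S$ is
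$$accuracy_\phi(\mathcal S)=\max_d\phi(d)-\max_{d\in\mathcal S}\phi(d).$$

**Domination and fronts.** For $y,y'\in\mathbb R^2$ and $e\in\mathbb R$, write $y'\succeq_e y$ if $y'_1\ge y_1-e$ and $y'_2\le y_2+e$. We say that $y'$ *$e$-dominates* $y$, or simply *dominates* it when $e=0$. The parameters $e$ add along a chain of dominations. Unless marked otherwise, $\|\cdot\|$ is the maximum norm, so $\|y-y'\|\le e$ implies $y'\succeq_e y$.

A pattern set is an *$\varepsilon$-front* if the ROC point of every pattern is $\varepsilon$-dominated by that of a member.

**Two algebraic tools.** Let $\omega(k)$ be the exponent of multiplying an $\ell\times\ell^k$ matrix by an $\ell^k\times\ell$ matrix over $\mathbb Q$. We use the following deterministic results.

*Fact 1* ([11, Theorem 1.3], derandomizing [9]). Let $A,B$ be nondecreasing arrays of length $O(\ell)$ with nonnegative integer entries $O(\ell)$. Their convolution $C[s]=\min_{s'+s''=s}(A[s']+B[s''])$ can be computed in time $\ell^{3/2+o(1)}$.

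*Fact 2* ([2]). The $(\max,+)$-product of matrices of the above shapes, with entries in $\{-q,\dots,0\}\cup\{-\infty\}$ and $1\le q\le\ell^{O(1)}$, can be computed in time $q\,\ell^{\omega(k)+o(1)}$.

## 3 Anytime Mining of the ROC Front

The algorithm works in rounds. A round has parameters $r\ge2$ and $N=r^{2h}$, where $h\geq1$ is a constant integer. Hidden constants may depend on $p$ and $h$.

**Weights and thresholds.** Give a positive object the weight vector $(N/(2|\mathcal G^+|),0)$ and a negative object $(0,N/(2|\mathcal G^-|))$. The *mass* $\mu(A)$ of $A\subseteq\mathcal G$ is the sum of both coordinates over $A$. Thus $\mu(\mathcal G)=N$.

Put $\sigma_i=m_i$ and $\sigma_{p+i}=-m_i$ for $i\le p$. For each $i\le2p$ and each integer $s\in[0,N]$, take the smallest $x\in\{-\infty\}\cup\sigma_i[\mathcal G]$ with $\mu(\sigma_i\le x)\ge s$. These at most $N+1$ values form the ordered set $X_i$.

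A *grid pair* $(u,v)$ consists of an upper corner $u\in X_1\times\dots\times X_p$ and a lower corner $v\in X_{p+1}\times\dots\times X_{2p}$. It describes the pattern $\prod_i[-v_i,u_i]$. Let $z(u,v)$ be the total weight of the extent of this pattern, which is $N/2$ times its ROC point.

The thresholds cut each axis into $O(N)$ pieces. After sorting, prefix sums of both classes on this $p$-dimensional grid take time $O(n+N^p)$. They give in constant time the weight of any Boolean combination of $O(1)$ conditions $\sigma_i\le x$ with $x\in X_i$.

**Blocks and borders.** An *interval* $I$ of $X_i$ is a nonempty set of consecutive elements. Its *strip* is
$$st(I)=\{g:\min I<\sigma_i(g)\le\max I\}.$$
An *upper block* $U$ is a product of intervals of $X_1,\dots,X_p$. A *lower block* $V$ is a product of intervals of $X_{p+1},\dots,X_{2p}$. The *border* $bd$ of a block is the union of its $p$ strips. We put $\kappa(U,V)=\mu(bd(U)\cap bd(V))$.

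**Proposition 1.** For every pattern $d$, some grid pair satisfies $\|z(u,v)-\frac N2roc(d)\|\le2p$. Moreover, for $u,u'\in U$ and $v,v'\in V$,
$$\|z(u,v)-z(u',v)\|\le\mu(bd(U)),\qquad\|z(u,v)-z(u,v')\|\le\mu(bd(V)),\tag{1}$$
$$\|z(u,v)-z(u',v)-z(u,v')+z(u',v')\|\le\kappa(U,V).\tag{2}$$

When $\kappa(U,V)$ is small, (2) says that the comparison between two upper corners hardly depends on the lower corner.

**Splitting.** For $0\le j\le h$, set
$$W_j=N/r^j,\qquad q_j=N/r^{2j},\qquad\ell_j=r^j=W_j/q_j.$$

**Definition 1.** A *cell of level $j$* is a product $U\times V$ of an upper and a lower block. Each of its $2p$ intervals is partitioned into at most $(2p+3)q_j$ subintervals, called *atoms*. We require:

- **(C1)** each of the $2p$ strips has mass at most $W_j$, and $\kappa(U,V)\le pq_j$;
- **(C2)** each atom $J$ satisfies $\mu(st(J))\le\ell_j$ and $\mu(st(J)\cap D)\le1$, where $D=bd(V)$ for atoms of $U$ and $D=bd(U)$ for atoms of $V$.

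The set of all grid pairs, with singleton atoms, is a cell of level $0$.

**Proposition 2.** A cell of level $j<h$ can be partitioned into $O(r^{2p})$ cells of level $j+1$, in time $O(q_j)$ per child. Every atom of a child is a union of atoms of the parent.

Level $j$ thus has $O((N/q_j)^p)$ cells. Each lies above $O(q_j^p)$ cells of level $h$, which we call *leaves*.

**Thinning.** An *upper tile* of a cell is a product of one atom from each interval of $U$. Lower tiles are defined likewise. For each tile we keep only a short list of its corners.

**Proposition 3.** In total time $O(N^{p+1/2+p/h})$, one can compute a list $\Lambda(\tau)\subseteq\tau$ of size $O(\ell_j)$ for every tile $\tau$ of every cell $U\times V$ of every level $j$, with the following property. If $\tau$ is an upper tile and $u\in\tau$, then some $u'\in\Lambda(\tau)$ satisfies
$$z(u',v)\succeq_{(p+1)j}z(u,v)\quad\text{for all }v\in V.$$
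The symmetric statement holds for lower tiles.

**The anytime loop.** Put $e=(p+1)h$ and $c=2e+4p+4$. Algorithm 1 repeats the construction at geometrically increasing resolutions.

**Algorithm 1: `SplitAndThin`**

1. Sort the objects along each attribute.
2. For $t=1,2,\dots$:
   - Set $r=2^t$ and $N=r^{2h}$. Build the thresholds and prefix sums.
   - Split the cells level by level, and thin the lists of each child.
   - Combine the lists of the leaves into a set $\mathcal F_t$ of $O(N)$ patterns (Sec. 4.1).
   - Report $\mathcal F_t$ and $\varepsilon_t=2c/N$. Stop if $\varepsilon_t<1/n$.

## 4 Anytime Mining of the ROC Front with Guarantees

### 4.1 Combining the two corners

Write $\ell=\ell_h=W_h=\sqrt N$. A leaf $\lambda$ has $O(1)$ tiles. Let $L_\lambda$ and $L'_\lambda$ be the unions of its upper lists and of its lower lists. Both have size $O(\ell)$.

A *triple* is $(\lambda,u,v)$ with $u\in L_\lambda$ and $v\in L'_\lambda$. Apply Proposition 3 first to the upper corner and then to the lower corner. For every $(u,v)\in\lambda$, this gives a triple $(\lambda,u',v')$ with
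$$z(u',v')\succeq_{2e}z(u,v).\tag{3}$$

There are $O(N^{p+1})$ triples, so scanning them already improves on the exponent $2p$. The next two propositions avoid this scan.

**Proposition 4.** From the lists of the leaves, one can compute a $(2c/N)$-front of size $O(N)$ in time $N^{p+3/4+o(1)}$.

This uses one convolution per leaf. The second method processes many neighboring leaves at once.

**Proposition 5.** For every fixed $k\in(0,2(p-1)]$, one can compute such a front in time $N^{E+o(1)}$, where
$$E=p+\frac12\Big(\omega(k)-k+\frac k{p-1}\Big)+\frac ph.$$

The better of the two methods has, up to an arbitrarily small loss, the exponent
$$\gamma_p=p+\frac12+\min\Big\{\frac14,\frac{\eta_p}2\Big\},\qquad\eta_p=\inf_{0<k\le2(p-1)}\Big(\omega(k)-1-k+\frac k{p-1}\Big).$$

We always have $\gamma_p\le p+3/4$. The bound $\omega(1)<2.372$ [1] makes this strict for $p\ge9$. Since $\omega(k)-k\to1$ as $k\to\infty$ [12], we have $\gamma_p-p\to1/2$.

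A recent preprint of Uznański [17, Corollary 1.2], which builds on [14], gives $\omega(k)\le1+k+\frac1{4k}$ for $k\ge\frac12$. With this bound, the choice $k=\frac12\sqrt{p-1}$ yields
$$\gamma_p\le p+\frac12+\min\Big\{\frac14,\frac1{2\sqrt{p-1}}\Big\}.\tag{4}$$

### 4.2 Bounding the accuracy

For $d\in\mathcal F_t$, define the optimistic point
$$\hat y_t(d)=\left(\min\Big\{1,\frac{\lfloor|\mathcal G^+|(tpr(d)+\varepsilon_t)\rfloor}{|\mathcal G^+|}\Big\},\ \max\Big\{0,\frac{\lceil|\mathcal G^-|(fpr(d)-\varepsilon_t)\rceil}{|\mathcal G^-|}\Big\}\right).$$
After round $t$, the output is $\mathcal S_t=\mathcal F_1\cup\dots\cup\mathcal F_t$, and the certificate is
$$B_\phi(t)=\min_{s\le t}\max_{d\in\mathcal F_s}\phi^*(\hat y_s(d))-\max_{d\in\mathcal S_t}\phi(d).$$
It requires $O(1/\varepsilon_t)$ evaluations of $\phi^*$. The measure may be chosen after the algorithm is interrupted.

**Theorem 1.** *Fix $p\ge2$ and $\delta>0$. For a suitable constant $h$, the deterministic algorithm `SplitAndThin` has the following properties.*

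1. *For every discriminant $\phi$, we have $accuracy_\phi(\mathcal S_t)\le B_\phi(t)$, and $B_\phi(t)$ is nonincreasing in $t$.*
2. *For every $\varepsilon\in(0,1]$, within time $O(n\log n+\varepsilon^{-(\gamma_p+\delta)})$ it completes a round $t$ such that $\mathcal S_t$ is an $\varepsilon$-front of size $O(1/\varepsilon)$. At that round, $B_\phi(t)\le2K\varepsilon$ for every $K$-Lipschitz discriminant $\phi$.*
3. *It stops within time $O(n^{\gamma_p+\delta})$. Its output is then a $0$-front, and $B_\phi=0$ for every discriminant $\phi$.*

### 4.3 Measures that are not discriminant

Without monotonicity, dominated patterns matter too. The same cells then give a slightly larger exponent.

**Theorem 2.** *Fix $p\ge2$ and $\delta>0$. Given $\varepsilon\in(0,1]$, one can deterministically compute, in time $O(n\log n+\varepsilon^{-(p+1+\delta)})$, a set $\mathcal S$ of $O(\varepsilon^{-2})$ patterns such that every ROC point is within distance $\varepsilon$ of that of a member. Hence $accuracy_\phi(\mathcal S)\le2K\varepsilon$ for every $K$-Lipschitz objective measure.*

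## 5 Comparative Study

Our comparison concerns worst-case bounds. No strategy for choosing cuts lets the guarantee of [5] match Theorem 1.

**Proposition 6.** For every $\varepsilon\in(0,1/2]$, there is a dataset of $O(\varepsilon^{-p})$ objects with the following property. Whatever its initial discretization and order of cuts, `RefineAndMine` mines $\Omega(\varepsilon^{-2p})$ patterns before the bound of [5, Theorem 1] for $\phi=tpr-fpr$ is at most $\varepsilon$.

On this dataset, `SplitAndThin` certifies error $\varepsilon$ in time $O(\varepsilon^{-(\gamma_p+\delta)})$. Table 1 lists the exponents of $1/\varepsilon$ for Lipschitz measures.

| Method | Measures | Exponent | $p=2$ | $p=5$ | $p=10$ |
|---|---|---|---|---|---|
| `RefineAndMine` [5] | discriminant | at least $2p$ | 4 | 10 | 20 |
| Matheny and Phillips [13] | objective | $2p$ | 4 | 10 | 20 |
| Repeated use of [8], with [16] | discriminant | $2p-1$ | 3 | 9 | 19 |
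| Theorem 2 | objective | $p+1$ | 3 | 6 | 11 |
| Theorem 1, with (4) | discriminant | $\gamma_p$ | 2.75 | 5.75 | 10.67 |

Table 1: Exponents, omitting preprocessing, logarithmic factors and $\delta$.

## 6 Discussion and Conclusion

For a fixed number of attributes, we kept the generality of the accuracy guarantee of [5] and attached a rate to it. The leading term of the exponent falls from $2p$ to $p$, both for approximation and for the exact ROC front.

The constants grow exponentially with $p$ and $h$, and we have not implemented the method. We claim no improvement for linear or convex measures. A short front also does not provide the second guarantee of [5], which concerns the similarity of extents.

We do not know whether $\gamma_p$ is optimal. The exact front solves the maximum-weight box problem with weights $\pm1$. For that problem, a combinatorial algorithm with exponent below $p$ would speed up combinatorial clique detection [3]. This barrier does not apply to algebraic algorithms, and it leaves a gap of at most $3/4$.

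## A Appendix - Proofs

### A.1 Proof of Proposition 1

*Proof.* Let $x_i=\max\sigma_i[ext(d)]$, with $x_i=-\infty$ if the extent is empty. The conditions $\sigma_i\le x_i$ define exactly $ext(d)$. Let $x_i'\in X_i$ be the threshold associated with the integer $\lfloor\mu(\sigma_i\le x_i)\rfloor$. Then $x'_i\le x_i$ and $\mu(x'_i<\sigma_i\le x_i)<1$. Replacing every $x_i$ by $x_i'$ therefore removes mass at most $2p$.

For an object $g$, let $\chi_g(u)\in\{0,1\}$ indicate that $g$ meets the $p$ upper conditions. Define $\chi'_g(v)$ likewise for the lower conditions. The weight of $g$ enters $z(u,v)$ with coefficient $\chi_g(u)\chi'_g(v)$.

If $g\notin bd(U)$, then $\chi_g$ is constant on $U$. If $g\notin bd(V)$, then $\chi'_g$ is constant on $V$. This gives (1). In (2), the coefficient of $g$ is
$$(\chi_g(u)-\chi_g(u'))(\chi'_g(v)-\chi'_g(v')).$$
It has absolute value at most $1$ and vanishes outside $bd(U)\cap bd(V)$. □

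### A.2 Proof of Proposition 2

**Lemma 1.** *Let $D\subseteq\mathcal G$ and $\theta,\theta'>0$. Suppose an interval $I$ is partitioned into intervals $J$ with $\mu(st(J))\le\theta$ and $\mu(st(J)\cap D)\le\theta'$. Merging them greedily from left to right gives a coarser partition with the same two bounds, whose number of parts is at most*
$$1+\frac{2\mu(st(I))}{\theta}+\frac{2\mu(st(I)\cap D)}{\theta'}.$$

*Proof.* Extend each part for as long as both bounds hold. The union of two consecutive parts then violates one of the bounds. Pair the first part with the second, the third with the fourth, and so on. The strips of these unions are disjoint subsets of $st(I)$. So there are at most $\mu(st(I))/\theta+\mu(st(I)\cap D)/\theta'$ pairs. □

*Proof of Proposition 2.* Since $j<h$, we have $\ell_j\le W_{j+1}$ and $1\le q_{j+1}\le q_j/r$. Borders can only shrink when blocks shrink. By (C2), the atoms therefore meet the hypothesis of Lemma 1 in each of the three steps below.

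First, merge the atoms of each interval of $U$ with
$$(D,\theta,\theta')=(bd(V),\,W_{j+1},\,q_j/r).$$
By (C1), each interval gets at most $1+2r+2pr$ parts. Their products partition $U$ into $O(r^p)$ blocks $U'$. Summing over the $p$ strips gives $\kappa(U',V)\le pq_j/r$.

Second, for each $U'$ separately, merge the atoms of each interval of $V$ with
$$(D,\theta,\theta')=(bd(U'),\,W_{j+1},\,q_{j+1}).$$
Each interval again gets at most $1+2r+2pr$ parts. This gives $O(r^p)$ blocks $V'$ with $\kappa(U',V')\le pq_{j+1}$. Hence every $U'\times V'$ satisfies (C1).

Third, within each interval of $U'\times V'$, merge the parent's atoms with $\theta=\ell_{j+1}$ and $\theta'=1$. Here $D$ is the border of the child's opposite block. This gives (C2), with at most $1+2q_{j+1}+2pq_{j+1}\le(2p+3)q_{j+1}$ atoms per interval.

Each step scans $O(q_j)$ atoms, and each mass query takes constant time. □

### A.3 Proof of Proposition 3

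*Proof.* At level $0$, tiles are singletons and we set $\Lambda(\tau)=\tau$.

Let $\tau'$ be an upper tile of a cell $U'\times V'$ of level $j+1$. By (C2),
$$\mu(bd(\tau'))\le p\ell_{j+1}\qquad\text{and}\qquad\kappa(\tau',V')\le p.$$
By Proposition 2, $\tau'$ is a disjoint union of tiles of the parent. Collect their lists and fix $v_0\in V'$. Group the collected corners $u$ by the value $\lfloor z_1(u,v_0)\rfloor$. In each group, keep one corner with the smallest $z_2(u,v_0)$. By (1), there are at most $p\ell_{j+1}+2$ groups.

If $u''$ is kept from the group of $u'$, then $z(u'',v_0)\succeq_1z(u',v_0)$. Applying (2) to $\tau'\times V'$ gives
$$z(u'',v)\succeq_{p+1}z(u',v)\quad\text{for all }v\in V'.$$
Together with the property of the parent's lists, this proves the property at level $j+1$. Lower tiles are symmetric.

A child reads each list of its parent at most once, so it costs $O(q_j^p\ell_j)$. Level $j+1$ therefore costs
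$$O(r^{2p(j+1)}q_j^p\ell_j)=O(r^{2p}N^p\ell_j).$$
Finally, $r^{2p}=N^{p/h}$, $\ell_j\le\sqrt N$, and there are $h=O(1)$ levels. □

### A.4 Proof of Proposition 4

We first prepare a step common to Propositions 4 and 5. In each leaf $\lambda$, fix a pair $(u_\lambda,v_\lambda)$ and an offset $o_\lambda\in\mathbb R^2$. With coordinatewise floors, define
$$a_\lambda(u)=\lfloor z(u,v_\lambda)-o_\lambda\rfloor,\qquad b_\lambda(v)=\lfloor z(u_\lambda,v)-z(u_\lambda,v_\lambda)+o_\lambda\rfloor.$$
The *estimate* of a triple $(\lambda,u,v)$ is $a_\lambda(u)+b_\lambda(v)$. Since $q_h=1$, (C1) and (2) give
$$\|a_\lambda(u)+b_\lambda(v)-z(u,v)\|\le p+2.\tag{5}$$
So estimates are integer vectors of norm $O(N)$. By (1), each coordinate of $a_\lambda$ and of $b_\lambda$ varies by $O(\ell)$ within a leaf.

Call a set $\mathcal T$ of triples *sufficient* if, for every grid pair $(u,v)$, some member of $\mathcal T$ satisfies (3). The set of all triples is sufficient.

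**Lemma 2.** *Let $\mathcal T$ be sufficient. Let $\mathcal F$ be a set of triples such that every estimate from $\mathcal T$ is dominated by an estimate from $\mathcal F$. Then the patterns of $\mathcal F$ form a $(2c/N)$-front.*

*Proof.* Starting from any pattern, apply Proposition 1, then (3), then (5), the hypothesis, and (5) again. The errors sum to $2p+2e+2(p+2)=c$. Dividing by $N/2$ converts this to ROC units. □

*Proof of Proposition 4.* Take $o_\lambda=0$. For each leaf, and each integer $s$ between the smallest and largest first coordinate of $a_\lambda$ on $L_\lambda$, put
$$A[s]=\min\{a_\lambda(u)_2:u\in L_\lambda,\ a_\lambda(u)_1\ge s\}.$$
Define $B$ in the same way from $b_\lambda$ and $L'_\lambda$. Both arrays are nondecreasing and are built in time $O(\ell)$. After translating indices and values, Fact 1 gives their convolution $C$ in time $\ell^{3/2+o(1)}$.

An estimate from this leaf with first coordinate $s$ is dominated by $(s,C[s])$. Conversely, each point $(s,C[s])$ is dominated by the estimate of a triple of this leaf, which can be found in time $O(\ell)$.

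For each of the $O(N)$ possible values of $s$, remember a leaf with the smallest $C[s]$. At the end, recover one triple for each value. Lemma 2 applies, with $\mathcal T$ the set of all triples. The total time is $N^p\ell^{3/2+o(1)}=N^{p+3/4+o(1)}$. □

### A.5 Proof of Proposition 5

Let $q=q_j$ be the largest of $q_0,\dots,q_h$ with $q^{p-1}\le\ell^k$. Since $0<k\le2(p-1)$, it exists and satisfies
$$q\ge\ell^{k/(p-1)}/r^2.\tag{6}$$
We process each cell $U\times V$ of level $j$ together with the $O(q^p)$ leaves below it.

Fix $(u_0,v_0)\in U\times V$, and put
$$\alpha(u)=z(u,v_0),\qquad\beta(v)=z(u_0,v)-z(u_0,v_0),\qquad o_\lambda=\beta(v_\lambda).$$
Before rounding, $a_\lambda(u)-\alpha(u)$ and $b_\lambda(v)-\beta(v)$ are both differences of the form (2). Hence
$$\|a_\lambda(u)-\alpha(u)\|\le pq+1,\qquad\|b_\lambda(v)-\beta(v)\|\le pq+1.\tag{7}$$

For $y\in\mathbb R^2$, write $pos(y)=y_1+y_2$ and $val(y)=y_1-y_2$. For every real $\xi$,
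$$y'\succeq_\xi y\iff val(y')-val(y)+2\xi\ge|pos(y')-pos(y)|.\tag{8}$$
For integers $s$, define the envelope
$$E_a(s)=\max_{\lambda,\ u\in L_\lambda}\big(val(a_\lambda(u))-|pos(a_\lambda(u))-s|\big),$$
where $\lambda$ ranges over the leaves below $U\times V$. Define $E_b$ likewise from the $b_\lambda$.

Let $\Delta=3pq+2e+3=O(q)$. We *discard* $(\lambda,u)$ if
$$val(a_\lambda(u))<E_a(pos(a_\lambda(u)))-2\Delta,$$
and we discard $(\lambda,v)$ by the analogous rule. A triple *survives* if neither of its corners is discarded.

**Lemma 3.** *The surviving triples, over all cells of level $j$, form a sufficient set.*

*Proof.* Suppose $(\lambda,u)$ is discarded. By (8), some $(\bar\lambda,\bar u)$ below the same cell satisfies $a_{\bar\lambda}(\bar u)\succeq_{-\Delta}a_\lambda(u)$. By (7),
$$\alpha(\bar u)\succeq_{-\Delta+2pq+2}\alpha(u).$$
By (2), the vector $z(\bar u,v)-z(u,v)$ is within $pq$ of $\alpha(\bar u)-\alpha(u)$ for every $v\in V$. Therefore
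$$z(\bar u,v)\succeq_{-2e-1}z(u,v)\quad\text{for all }v\in V.$$
The symmetric statement holds for a discarded lower corner. So a triple that does not survive is $(-2e-1)$-dominated by some grid pair.

There are finitely many grid pairs. Each is therefore dominated by a pair $(u,v)$ whose point $z(u,v)$ is maximal for domination. Take the triple given by (3) for this maximal pair. If it did not survive, some grid pair would $(-1)$-dominate $z(u,v)$, which contradicts maximality. □

*Proof of Proposition 5.* **Batches.** By (1) and (7), all the values $pos(a_\lambda(u))$ below $U\times V$ lie in an interval of length $O(W_j+q)=O(\ell\sqrt q)$. Two linear sweeps compute $E_a$ on this interval. Within one leaf, the values lie in an interval of length $O(\ell)$. The same statements hold for $b_\lambda$ and $E_b$.

Classify the leaves by the pair
$$\Big(\big\lfloor\min_{u\in L_\lambda}pos(a_\lambda(u))/\ell\big\rfloor,\ \big\lfloor\min_{v\in L'_\lambda}pos(b_\lambda(v))/\ell\big\rfloor\Big).$$
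There are $O(q)$ classes. Cut each class into batches of at most $q^{p-1}$ leaves, with at most one incomplete batch per class. As there are $O(q^p)$ leaves, this gives $O(q)$ batches. In a batch, the positions of the $a_\lambda$ lie in a common interval of $O(\ell)$ integers, and so do those of the $b_\lambda$.

**Products.** For one batch, let $P[s,\lambda]$ be the largest value of $val(a_\lambda(u))-E_a(s)$ over the undiscarded $u\in L_\lambda$ with $pos(a_\lambda(u))=s$. Set it to $-\infty$ if there is no such $u$. Define $Q[\lambda,s']$ in the same way from $b_\lambda$ and $E_b$. With each finite entry, store a corner that attains it.

All finite entries are integers in $[-2\Delta,0]$. The matrices have shapes at most $O(\ell)\times\ell^k$ and $\ell^k\times O(\ell)$. By Fact 2, their $(\max,+)$-product $R$ costs $q\,\ell^{\omega(k)+o(1)}$.

Consider the surviving triples of the batch whose two parts have positions $s$ and $s'$. Their estimates all have position $s+s'$. The largest $val$ among these estimates is
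$$E_a(s)+E_b(s')+R[s,s'].$$
For each of the $O(N)$ possible values of $s+s'$, remember the best such entry over all batches and all cells of level $j$. At the end, recover a triple for each entry by scanning the at most $q^{p-1}\le N^{p-1}$ leaves of its batch. This takes time $O(N^p)$ in total.

By (8), among vectors with equal position, the one with larger $val$ dominates. Lemmas 2 and 3 show that the recovered patterns form a $(2c/N)$-front.

**Time.** Building the envelopes and matrices costs $O(N^p\ell)$ in total, which is within the claimed bound because $\omega(k)\ge1+k$. The products and the scans of their entries cost
$$(N/q)^p\cdot q\cdot q\,\ell^{\omega(k)+o(1)}=N^pq^{2-p}\ell^{\omega(k)+o(1)}.$$
By (6) and $p\ge2$,
$$q^{2-p}\le r^{2(p-2)}\ell^{-k+k/(p-1)}\le N^{p/h}\ell^{-k+k/(p-1)}.$$
Substituting $\ell=\sqrt N$ gives the claim. □

### A.6 Proof of Theorem 1

*Proof.* Choose $h\ge3p/\delta$. If $\eta_p<1/2$, use Proposition 5 with a value of $k$ that attains the infimum defining $\eta_p$ within $\delta/3$. Otherwise use Proposition 4. With Propositions 2 and 3, round $t$ costs $O(n+N^{\gamma_p+\delta})$ and returns an $\varepsilon_t$-front $\mathcal F_t$ of size $O(N)$.

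The parameter $N$ grows by the constant factor $4^h$ per round, and the last round has $N=O(n)$. So there are $O(\log n)$ rounds. By the end of round $t$, the total time is $O(n\log n+\varepsilon_t^{-(\gamma_p+\delta)})$ and $|\mathcal S_t|=O(1/\varepsilon_t)$.

*Item 1.* Let $d^*$ be optimal for $\phi$, and let $s\le t$. Some $d\in\mathcal F_s$ satisfies $roc(d)\succeq_{\varepsilon_s}roc(d^*)$. The coordinates of $roc(d^*)$ lie in $[0,1]$ and are multiples of $1/|\mathcal G^+|$ and $1/|\mathcal G^-|$ respectively. Hence $\hat y_s(d)$ dominates $roc(d^*)$, and $\phi(d^*)\le\phi^*(\hat y_s(d))$. This proves the bound. As $t$ grows, the first term of $B_\phi(t)$ cannot increase and the subtracted term cannot decrease.

*Item 3.* When $\varepsilon_t<1/n$, the same integrality gives $\hat y_t(d)=roc(d)$ for all $d\in\mathcal F_t$. Thus $\mathcal F_t$ is a $0$-front and $B_\phi(t)=0$. The time bound follows from $N=O(n)$.

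*Item 2.* We have $\|\hat y_t(d)-roc(d)\|_1\le2\varepsilon_t$, so $B_\phi(t)\le2K\varepsilon_t$ for $K$-Lipschitz $\phi$. Take the first round with $\varepsilon_t\le\varepsilon$. If the algorithm stops earlier, take the last round and use item 3. In both cases $1/\varepsilon_t=O(1/\varepsilon)$. □

### A.7 Proof of Theorem 2

*Proof.* Choose $h\ge2p/\delta$. Run only the first round with $2c/N\le\max\{\varepsilon,1/(2n)\}$. An approximation within $1/(2n)$ is exact by integrality, so this suffices.

In A.3, group the corners by both coordinates of $\lfloor z(u,v_0)\rfloor$ and keep one corner per group. Lists now have size $O(\ell_j^2)$. The same argument proves Proposition 3 and (3) with distance at most $\xi$ in place of $\succeq_\xi$. Its cost becomes $O(r^{2p}N^p\ell^2)=O(N^{p+1+p/h})$.

For each leaf, take $o_\lambda=0$. The set of estimates is the sumset $a_\lambda[L_\lambda]+b_\lambda[L'_\lambda]$. Both summands lie in integer squares of side $O(\ell)$, so a two-dimensional fast Fourier transform computes the sumset in time $N^{1+o(1)}$.

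For each of the $O(N^2)$ possible estimates, remember one leaf that attains it, if any. Recover a triple in time $O(\ell^2)$ by tabulating $b_\lambda[L'_\lambda]$ and scanning $L_\lambda$. Recovery costs $O(N^3)\le O(N^{p+1})$ in total. The error calculation of Lemma 2 holds unchanged for distances and gives $2c/N$. □

### A.8 Proof of Proposition 6

*Proof.* We recall the bound of [5]. Let $core(d)$ be the largest pattern of the current discretization contained in every pattern of the finest discretization that rounds outward to $d$. The bound is the maximum of
$$\phi^*\big(tpr(d),fpr(core(d))\big)-\phi(d)$$
over the mined patterns. These are the patterns of the current discretization that are closed on the positives.

Let $T=\lfloor1/\varepsilon\rfloor$. Place one positive and one negative object at each point of $\{1,\dots,T\}^p$. Every pattern has $\phi=0$, and the finest discretization has the cuts $2,\dots,T$ on each attribute.

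Suppose one of these cuts is missing. Then some elementary interval $I$ of the current discretization contains two data values. Let $d$ restrict the corresponding attribute to $I$ and leave the other attributes free. This pattern is closed on the positives, and $tpr(d)\ge2/T$.

Two distinct finest intervals inside $I$ give two disjoint patterns that both round outward to $d$. Hence $core(d)$ is empty, and the bound is at least $2/T>\varepsilon$.

So the bound is at most $\varepsilon$ only after all cuts have been added. At that point every nonempty box of the grid is closed on the positives and has been mined. There are $(T(T+1)/2)^p=\Omega(\varepsilon^{-2p})$ such boxes. □
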